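# THE SHARP DIMENSION-FREE EXPONENT FOR CYCLIC PRODUCTS OF RESOLVENTS OF A CONVEX FUNCTION WITH DIFFERENT QUADRATIC KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We iterate a product of $N$ auxiliary resolvents of one lower semicontinuous convex function that has a minimizer in a Hilbert space. Each resolvent has its own strongly convex quadratic kernel. We attach to the kernels an explicit number $\kappa\ge1$, which equals $1$ exactly when they are proportional. The objective error after $n$ sweeps is shown to be $O(n^{-q})$ with $q=2\sqrt\kappa/(1+\kappa)$, without any assumption on the sublevel sets. Suppose in addition that the space is infinite-dimensional and that $\kappa$ does not drop on subspaces of finite codimension, as is the case for multiplication operators on $L^2(0,1)$. Then the exponent $q$ is best possible, and the iterates can be unbounded unless the kernels are proportional.

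**Keywords:** auxiliary problem, mixed equilibrium problem, proximal point algorithm, variable metric, worst-case rate, homogenization.

**Mathematics Subject Classification:** 47H05, 47J25, 90C25.

## 1. INTRODUCTION

In what follows $H$ denotes a real Hilbert space and $C\subset H$ a nonempty closed convex set.

Given a bifunction $\Theta$, a convex function $\varphi$, a map $\eta:C\times C\to H$ and a differentiable *kernel* $K$, the *auxiliary resolvent* of Ceng and Yao [4] sends $x\in C$ to the point $y\in C$ for which

$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'(y)-K'(x),\eta(z,y)\rangle\ge0,\quad\forall z\in C. \tag{1.1}$$

The algorithm of Liu, Chang and Zuo [7] is built on a product of $N$ such resolvents, and each factor has a kernel of its own. However, their hypotheses turn every factor into a classical resolvent (Proposition 2.1). We ask how the powers of this product behave when the kernels really differ.

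If the factors belong to different problems, divergence occurs already in the plane. Take $K_1(s,t)=\frac12(s^2+t^2)$ and $K_2=K_1+\varepsilon st$ with $0<\varepsilon<1$. The $K_1$-projection onto $\mathbb R(1,\varepsilon/2)$, followed by the $K_2$-projection onto $\mathbb R(1,0)$, multiplies $(1,0)$ by $(4+2\varepsilon^2)/(4+\varepsilon^2)>1$. We therefore let all factors belong to one problem.

**Special Case**

Let $\Theta=0$ and $\eta(z,y)=z-y$. Let $\varphi:H\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, with the constraint $C$ included in $\varphi$. Let

$$K_i(x)=\tfrac12\langle Q_ix,x\rangle,\qquad Q_i=Q_i^*,\qquad \mu I\le Q_i\le\nu I\quad(i=1,\dots,N), \tag{1.2}$$

where $0<\mu\le\nu$ and the parameters $r_i$ are absorbed into $Q_i$. The resolvents and the iteration are

$$V_ix=\operatorname*{argmin}_{y\in H}\{\varphi(y)+K_i(y-x)\},\qquad x_{n+1}=V_N\cdots V_2V_1x_n. \tag{1.3}$$

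Thus $y=V_ix$ if and only if $Q_i(x-y)\in\partial\varphi(y)$. The weak-to-strong continuity of $K_i'$ required in [4, 7] is not needed here.

For proportional kernels, (1.3) is the proximal point algorithm. If a minimizer exists, it converges weakly (Rockafellar [9]) with objective error $O(1/n)$ (Güler [6]). Variable metrics are usually treated under a boundedness assumption on the solutions or the iterates, see Bonnans *et al.* [2], or under a summability condition on the changes of the metric, see Parente *et al.* [8] and Combettes and Vũ [5]. Periodic nonproportional metrics violate such summability conditions. Bùi and Combettes [3] let the kernels vary freely, but follow each resolvent by a correcting projection. We know of no published sharp rate for (1.3) itself.

The aim of this paper is to find that rate. Put

$$\kappa=\min_{\pi_i\ge0,\ \sum\pi_i=1}\operatorname{spr}\Big[\Big(\sum_{i=1}^NQ_i^{-1}\Big)\Big(\sum_{i=1}^N\pi_i^2Q_i\Big)\Big],\qquad q(\kappa)=\frac{2\sqrt\kappa}{1+\kappa}, \tag{1.4}$$

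where spr is the spectral radius. Theorem 3.2 gives the error bound $O(n^{-q(\kappa)})$ whenever $\varphi$ has a minimizer. In infinite dimension, Theorem 3.3 gives unbounded orbits with error of order $n^{-a}$ for every $a\in(q(\kappa_e),1)$, where $\kappa_e\le\kappa$ is the essential version of $\kappa$. The exponent is therefore exact when $\kappa_e=\kappa$. For instance, alternating $\operatorname{diag}(1,9,1,9,\dots)$ and $\operatorname{diag}(9,1,9,1,\dots)$ in $\ell^2$ has worst-case exponent $15/17$.

The guiding idea comes from homogenization. There an effective coefficient lies between a harmonic and an arithmetic mean, and laminates realize the two means in different directions (see Tartar [10]). Lemma 2.4(c) and Lemma 3.1 are discrete counterparts of these facts. We also use averages of iterates as test points, as in last-iterate analyses such as [12], and interpolation by maxima of affine functions, as in [11].

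## 2. PRELIMINARIES

We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants. We begin with the observation that motivates the question.

**Proposition 2.1.** *Assume, as in* [7], *that $\eta(x,y)=-\eta(y,x)$, $\|\eta(x,y)\|\le L\|x-y\|$, $K'$ is $\nu_0$-Lipschitz, and*

$$K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\tfrac{\mu_0}2\|x-y\|^2\quad\text{on }C,\qquad\mu_0\ge L\nu_0>0.$$

*Then $\langle K'(y)-K'(x),\eta(z,y)\rangle=L\nu_0\langle y-x,z-y\rangle$ for all $x,y,z\in C$.*

*Proof.* Adding the inequalities for $(x,y)$ and $(y,x)$ gives $\langle K'(y)-K'(x),\eta(y,x)\rangle\ge L\nu_0\|x-y\|^2$. So the Cauchy–Schwarz inequality and both Lipschitz bounds are equalities. Hence $K'/\nu_0$ preserves distances and $\eta(y,x)=(L/\nu_0)(K'(y)-K'(x))$. Polarization finishes the proof. □

**Lemma 2.2** ([6, 9]). *Let $x^*$ minimize $\varphi$, let $\inf\lambda_n>0$ and let $y_n=(I+\lambda_n\partial\varphi)^{-1}y_{n-1}$. Then $\{y_n\}$ converges weakly to a minimizer, $\|y_n-x^*\|\le\|y_0-x^*\|$, and $\varphi(y_n)-\varphi(x^*)\le\|y_0-x^*\|^2/(2\sum_{k\le n}\lambda_k)$.*

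**Definition 2.3.** Let $\Pi$ be the simplex of probability vectors in $\mathbb R^N$. For a nonzero closed subspace $Y\subset H$ and $\pi\in\Pi$, put

$$\kappa(Y,\pi)=\sup_{0\ne(z_i)\in Y^N}\frac{\sum_i\pi_i^2K_i(z_1+\dots+z_N)}{\sum_iK_i(z_i)},\qquad\kappa(Y)=\min_{\pi\in\Pi}\kappa(Y,\pi).$$

If $\dim H=\infty$, let $\kappa_e$ be the infimum of $\kappa(Y)$ over the closed subspaces of finite codimension.

Since $K_i(\sum z_l)\le(N\nu/\mu)\sum K_l(z_l)$, the functions $\kappa(Y,\cdot)$ are Lipschitz, uniformly in $Y$.

Both (1.3) and Definition 2.3 involve the inner product only through the functions $K_i$. Let $Q=(\sum Q_i^{-1})^{-1}$ be the parallel sum [1], so that $(\mu/N)I\le Q\le(\nu/N)I$. In the inner product $\langle Q\cdot,\cdot\rangle$, the function $K_i$ is represented by $Q^{-1}Q_i$. We may therefore assume, when convenient, that

$$\sum_{i=1}^NA_i=I,\qquad A_i:=Q_i^{-1}. \tag{2.1}$$

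**Lemma 2.4.** *Assume* (2.1).

(a) *$\kappa(H,\pi)=\|\sum\pi_i^2Q_i\|$. Consequently $\kappa(H)$ is the number $\kappa$ in* (1.4).

(b) *$\kappa\ge1$, with equality if and only if every $Q_i$ is a multiple of $I$, that is, the kernels are proportional.*

(c) *Let $\pi$ attain $\kappa$. For $g_1,\dots,g_N\in H$ put $g=\sum\pi_ig_i$ and $v=\sum A_ig_i$. Then*

$$\|v\|^2\le\sum\langle A_ig_i,g_i\rangle,\qquad\|g-v\|^2\le(\kappa-1)\Big(\sum\langle A_ig_i,g_i\rangle-\|v\|^2\Big).$$

*Proof.* Expanding and using (2.1), we obtain

$$\sum\langle A_ig_i,g_i\rangle-\|v\|^2=\sum\langle A_i(g_i-v),g_i-v\rangle, \tag{2.2}$$

$$\sum\pi_i^2Q_i-I=\sum(\pi_iI-A_i)Q_i(\pi_iI-A_i). \tag{2.3}$$

Taking $z_i=A_ig_i$ in (2.2) shows that the minimum of $\sum K_i(z_i)$ subject to $\sum z_i=v$ is $\frac12\|v\|^2$. This gives (a), and (b) then follows from (2.3). For a unit vector $z$ we have

$$\langle g-v,z\rangle=\sum\big\langle A_i^{1/2}(g_i-v),\,Q_i^{1/2}(\pi_iI-A_i)z\big\rangle.$$

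Now (c) follows from the Cauchy–Schwarz inequality, (2.2) and (2.3). □

**Lemma 2.5.** *Let $\dim H=\infty$. Suppose that there are linear isometries $U_j$ of $H$ such that $U_jx\to0$ weakly for every $x$ and $K_i\circ U_j=K_i$ for all $i,j$. Then $\kappa_e=\kappa$.*

*Proof.* If $Y$ has finite codimension, then $\|P_YU_jz-U_jz\|\to0$ for each $z$. Testing with the vectors $P_YU_jz_i$ gives $\kappa(Y,\pi)=\kappa(H,\pi)$. □

The lemma covers multiplication operators on $L^2(0,1)$ (multiply by Rademacher functions), translation-invariant operators on $L^2(\mathbb R^d)$, and periodic diagonal operators on $\ell^2$. It also covers the direct sum of countably many copies of any family (1.2), an operation that does not change $\kappa$.

**Lemma 2.6.** *Let $\dim H=\infty$ and $1<\kappa'<\kappa_e$. There are a finite-dimensional Hilbert space $G$, positive definite operators $B_1,\dots,B_N$ on $G$, a unit vector $u\in G$ and linear maps $J_j:G\to H$ such that*

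$$\sum_iB_i^{-1}=I,\qquad\sum_i\langle B_iu,u\rangle^{-1}<1/\kappa', \tag{2.4}$$

$$J_j^*Q_iJ_l=0\quad(j\ne l),\qquad J_j^*Q_iJ_j\to B_i\quad(j\to\infty). \tag{2.5}$$

*Proof.* Fix $\kappa''\in(\kappa',\kappa_e)$ and a sufficiently fine finite net in $\Pi$. Given $Y$ of finite codimension, choose nearly extremal vectors $z_1,\dots,z_N\in Y$ for each point of the net. By the uniform Lipschitz property, they span a subspace $Y'$ with $\kappa(Y')\ge\kappa''$. Its dimension is bounded independently of $Y$.

Choose such subspaces successively, each orthogonal to its predecessors for all the forms $\langle Q_i\cdot,\cdot\rangle$. Along a subsequence they have a common dimension $d$, and the restricted forms converge in orthonormal coordinates. The limit forms on $\mathbb R^d$ have constant at least $\kappa''$. Normalize them as in (2.1) and call the resulting operators $B_i$.

By Lemma 2.4(a),

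$$\kappa''\le\min_{\pi\in\Pi}\max_D\sum\pi_i^2\operatorname{tr}(B_iD),$$

where $D$ ranges over the positive semidefinite operators of trace one. The minimax theorem gives one $D=\sum_{l=1}^du_lu_l^*$ with

$$\kappa''\le\min_{\pi\in\Pi}\sum\pi_i^2\operatorname{tr}(B_iD)=\Big(\sum\operatorname{tr}(B_iD)^{-1}\Big)^{-1}.$$

Take $G=(\mathbb R^d)^d$ and $u=(u_1,\dots,u_d)$, let $B_i$ act on each component, and group the chosen subspaces $d$ at a time. □

## 3. MAIN RESULTS

We start with a lemma on one sweep for the function $\langle u,z\rangle+\frac\tau2\|Pz\|^2$, a sloping valley of stiffness $\tau$. By (2.4), it shows that soft and stiff valleys are descended at speeds whose ratio exceeds $\kappa'$.

**Lemma 3.1.** *Let $G,B_i,u$ be as in Lemma* 2.6, *and let $P$ be the orthogonal projection onto $u^\perp$. For each $\tau>0$ there are $z_0,\dots,z_N\in G$ with $z_0\perp u$ and*

$$B_i(z_{i-1}-z_i)=u+\tau Pz_i,\qquad z_N=z_0-mu, \tag{3.1}$$

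*where $m=\sum\ell_i$ and $\ell_i=\langle z_{i-1}-z_i,u\rangle$. Moreover, $\ell_i\to\langle B_i^{-1}u,u\rangle$ as $\tau\to0$, and $\ell_i\to\langle B_iu,u\rangle^{-1}$ as $\tau\to\infty$.*

*Proof.* The first equation determines $z_i$ from $z_{i-1}$, and it implies

$$Pz_{i-1}=(I+\tau PB_i^{-1}P)Pz_i+PB_i^{-1}u.$$

Hence $z_0\mapsto Pz_N$ is a strict contraction of $u^\perp$. Its fixed point gives (3.1).

Put $d_i=z_{i-1}-z_i$ and $h_i=B_id_i$. Since $Pz_N=Pz_0$, we have

$$\sum\langle B_id_i,d_i\rangle+\frac\tau2\sum\|Pd_i\|^2=m\le\sum\|d_i\|.$$

So the $d_i$ are bounded uniformly in $\tau$. As $\tau\to\infty$ we get $Pd_i\to0$, and $\langle B_id_i,u\rangle=1$ gives the second limit. As $\tau\to0$ we get $h_{i-1}-h_i=\tau Pd_i\to0$, and so $mu=\sum_lB_l^{-1}h_l=h_i+o(1)$. Thus $Ph_i\to0$ and $h_i\to u$, which gives the first limit. □

From now on the kernels satisfy (1.2), and $\{x_n\}$ is generated by (1.3).

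**Theorem 3.2.** *Let $\varphi$ be proper, lower semicontinuous and convex, with a minimizer $x^*$, and let $q=q(\kappa)$. There is a constant $M$, depending only on $N,\mu,\nu,\kappa$, such that for all $x_0\in H$ and $n\ge1$*

$$\varphi(x_n)-\varphi(x^*)\le\frac{M\|x_0-x^*\|^2}{n^q},\qquad\|x_n-x^*\|^2\le Mn^{1-q}\|x_0-x^*\|^2.$$

*Proof.* Assume (2.1), $x^*=0$ and $\varphi(0)=0$. The case $\kappa=1$ follows from Lemmas 2.4(b) and 2.2. So let $c=\kappa^{-1/2}<1$, and note that

$$(1+c^2)q=2c,\qquad(1+c^2)(1-q)=(1-c)^2. \tag{3.2}$$

The value of $M$ may change from line to line. Put $E_k=\varphi(x_k)$. The inequality

$$0\le\varphi(V_ix)\le\langle Q_i(x-V_ix),V_ix\rangle\le K_i(x)-K_i(V_ix)$$

gives $\|x_1\|^2+E_1\le M\|x_0\|^2$. The rest of the proof has four steps.

**Step 1. Estimates for one sweep.**

For $k\ge1$ put $x_{k,0}=x_k$, $x_{k,i}=V_ix_{k,i-1}$ and $g_{k,i}=Q_i(x_{k,i-1}-x_{k,i})\in\partial\varphi(x_{k,i})$. Let $\pi$ attain $\kappa$, and define

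$$g_k=\sum_i\pi_ig_{k,i},\qquad v_k=x_k-x_{k+1}=\sum_iA_ig_{k,i},\qquad\Delta_k=E_k-E_{k+1}.$$

The $i$-th step lowers $\varphi$ by at least $\langle A_ig_{k,i},g_{k,i}\rangle$, so these numbers have sum at most $\Delta_k$. In particular, $\|g_{k,i}\|^2$, $\|g_k\|^2$ and $\|x_{k,i}-x_k\|^2$ are at most $M\Delta_k$. Lemma 2.4(c) gives

$$\|v_k\|^2\le\Delta_k,\qquad c^2\|g_k-v_k\|^2\le(1-c^2)(\Delta_k-\|v_k\|^2). \tag{3.3}$$

Averaging the subgradient inequalities at the points $x_{k,i}$ with weights $\pi_i$, we obtain

$$\varphi(z)\ge E_k+\langle g_k,z-x_k\rangle-M\Delta_k,\quad\forall z\in H. \tag{3.4}$$

**Step 2. Averages over future iterates.**

Fix $n\ge2$ and let $\omega_k=k^{-1/2}$. Starting from $\bar x_n=x_n$ and $\bar E_n=E_n$, define for $k=n-1,\dots,1$

$$\bar x_k=\omega_kx_k+(1-\omega_k)\bar x_{k+1},\qquad\bar E_k=\omega_kE_k+(1-\omega_k)\bar E_{k+1}.$$

Then $\bar x_1=x_1$, and $\varphi(\bar x_k)\le\bar E_k$ by convexity. Put

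$$\bar v_k=\bar x_k-\bar x_{k+1}=\omega_k(x_k-\bar x_{k+1}),\qquad\bar\Delta_k=\omega_k(E_k-\bar E_{k+1}).$$

Taking $z=\bar x_{k+1}$ in (3.4) yields

$$\langle g_k,\bar v_k\rangle\ge\bar\Delta_k-M\omega_k\Delta_k. \tag{3.5}$$

The recursions give $\bar v_k=\sum_{j=k}^{n-1}p_{kj}v_j$ and $\bar\Delta_k=\sum_{j=k}^{n-1}p_{kj}\Delta_j$, where $p_{kj}=\omega_k\prod_{l=k+1}^j(1-\omega_l)$. These weights satisfy

$$\sum_{k=1}^jp_{kj}=1,\qquad\sum_{k=1}^j(j-k)p_{kj}\le\sqrt j-1,\qquad\omega_k^{-1}\sum_{j=k}^{n-1}p_{kj}\le\sqrt k+1. \tag{3.6}$$

Indeed, the three left-hand sides obey, respectively,

$$S_j=\omega_j+(1-\omega_j)S_{j-1},\qquad S_j=(1-\omega_j)(S_{j-1}+1),\qquad S_k=1+(1-\omega_{k+1})S_{k+1}.$$

So (3.6) follows by induction, downward from $S_{n-1}=1$ in the third case.

Below, unmarked sums run over $1\le k<n$. Put $R=\sum k^{q/2}\Delta_k$. We have $k^q\omega_k\le k^{q/2}$, and $k^q\ge kj^{q-1}$ for $k\le j$. The Cauchy–Schwarz inequality gives $\|\bar v_k\|^2\le(1+\omega_k)\sum_jp_{kj}\|v_j\|^2$. Interchanging sums and using (3.6), we get

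$$\sum k^q\bar\Delta_k\ge\sum k^q\Delta_k-R,\qquad\sum k^q\big(\|\bar v_k\|^2-\|v_k\|^2\big)\le R,\qquad\sum k^{q/2}\|\bar v_k\|^2\le2R. \tag{3.7}$$

**Step 3. The deviation from a gradient step.**

Let $y_k=cx_k+(1-c)\bar x_k$. Then $y_1=x_1$, $y_n=x_n$ and

$$y_{k+1}=y_k-cg_k+e_k,\qquad e_k:=c(g_k-v_k)-(1-c)\bar v_k.$$

Expand $\|e_k\|^2$, and use (3.3) together with $2\langle v_k,\bar v_k\rangle\le\|v_k\|^2+\|\bar v_k\|^2$. This gives

$$\|e_k\|^2\le(1-c^2)\Delta_k+(1-c)\big(\|\bar v_k\|^2-\|v_k\|^2\big)-2c(1-c)\langle g_k,\bar v_k\rangle.$$

Multiply by $k^q$, sum, and apply (3.5) and (3.7). Since $(k+1)^q-k^q\le1$ and $\|e_k\|^2\le M(\Delta_k+\|\bar v_k\|^2)$, we arrive at

$$\sum(k+1)^q\|e_k\|^2\le(1-c)^2\sum k^q\Delta_k+MR. \tag{3.8}$$

**Step 4. Summation.**

We have $\|x_k-y_k\|\le\sqrt k\,\|\bar v_k\|$, and (3.4) with $z=0$ gives $\langle g_k,x_k\rangle\ge E_k-M\Delta_k$. Applying Young's inequality to $2\langle e_k,y_k\rangle$, we obtain

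$$\|y_{k+1}\|^2\le\Big(1+\frac{1-q}{k+1}\Big)\|y_k\|^2+\frac{k+1}{1-q}\|e_k\|^2-2cE_k+M\sqrt k\,(\Delta_k+\|\bar v_k\|^2).$$

Multiply by $(k+1)^{q-1}$ and note that $(k+1)^{q-1}\big(1+\frac{1-q}{k+1}\big)\le k^{q-1}$. Summing and using (3.2), (3.7) and (3.8), we get

$$n^{q-1}\|x_n\|^2\le\|x_1\|^2+(1+c^2)\Big[\sum k^q\Delta_k-q\sum(k+1)^{q-1}E_k\Big]+MR.$$

Summation by parts gives

$$\sum k^q\Delta_k\le\sum(k+2)^q\Delta_k\le2E_1+q\sum(k+1)^{q-1}E_k-n^qE_n,\qquad R\le\sum k^{q/2-1}E_k.$$

Hence $b_n:=n^{q-1}\|x_n\|^2+n^qE_n$ satisfies

$$b_n\le M\|x_0\|^2+M\sum_{k<n}k^{-1-q/2}b_k,\quad\forall n\ge1.$$

The series $\sum_{k\ge1}k^{-1-q/2}$ converges, so the discrete Gronwall inequality yields $b_n\le M\|x_0\|^2$. □

**Theorem 3.3.** *Let $\dim H=\infty$, $\kappa_e>1$ and $q(\kappa_e)<a<1$. There are a Lipschitz convex function $\varphi:H\to[0,\infty)$ with $\varphi(0)=0$ and a point $x_0\in H$ such that*

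$$\varphi(x_n)\asymp n^{-a},\qquad\|x_n\|^2\asymp n^{1-a}.$$

*Proof.* The function $q$ is decreasing on $[1,\infty)$. Choose $\kappa'\in(1,\kappa_e)$ with $q(\kappa')<a$, and take $G,B_i,u,J_j$ from Lemma 2.6. By (2.4), $u$ is not a common eigenvector of the $B_i$.

Apply Lemma 3.1 with a small $\tau_1$ and a large $\tau_2>\tau_1$. For $s=1,2$ we obtain solutions $z_i^s$ of (3.1) whose numbers $\ell_i^s$ and $m_s$ satisfy

$$\ell_i^s>0,\qquad\frac{m_1}{m_2}>\kappa',\qquad q_0:=\frac{2\sqrt{m_1m_2}}{m_1+m_2}<a.$$

We shall build a valley that is soft in one direction and stiff in another. Below, $M$ and $\delta$ denote positive constants that do not depend on the time variables $t,k$ and may change from line to line. The construction has five steps.

**Step 1. The floor of the valley.**

Put $b=(1-a)/2$ and $\beta=(1-a)/(1+a)$. Let $\mathcal L=L^2((0,\infty),w^{\beta-1}dw)$, and write $|y|_w=\|w^{1/2}y\|$. Since $|\cdot|_w$ is a Hilbert norm on its domain,

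$$0\le|y|_w-\frac{\langle w\hat y,y\rangle}{|\hat y|_w}\le\frac{|y-\hat y|_w^2}{2|\hat y|_w}\qquad(\hat y\ne0). \tag{3.9}$$

For $\sigma$ close to $1+a$ and $t>0$, define

$$\alpha=b+\frac{\beta\sigma}2,\qquad p=\frac a{\sigma/2-b},\qquad W=t^\sigma w,\qquad X(t)=t^\alpha e^{-W}\in\mathcal L.$$

Then $\|X(t)\|$ is a constant multiple of $t^b$, and $\rho(t):=|X(t)|_w$ is a constant multiple of $t^{b-\sigma/2}$. Thus $\rho(t)^p\asymp t^{-a}=t^{2b-1}$. Moreover,

$$-X'=t^{-1}(\sigma W-\alpha)X,\qquad\langle WX,X\rangle=\frac\beta2\|X\|^2,\qquad\|WX\|^2=\frac{\beta(\beta+1)}4\|X\|^2.$$

So the cosine of the angle between $-X'$ and $WX$ does not depend on $t$. For $\sigma=1+a$ we have $p=1$ and $\alpha=\beta\sigma$, and the cosine equals $(1-\beta)/(1+\beta)=a$. Fix $\sigma$ slightly below $1+a$, so that $1<p<2$ and the cosine still exceeds $q_0$.

Put $\gamma(t)=\lambda t^{-1}WX(t)$. The condition $\langle X'+m_1\gamma,X'+m_2\gamma\rangle=0$ is a quadratic equation for $\lambda$, independent of $t$. It has a positive root because the cosine exceeds $q_0$. Fix this root and set

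$$\gamma_1=-\frac{X'+m_2\gamma}{m_1-m_2},\qquad\gamma_2=\frac{X'+m_1\gamma}{m_1-m_2}.$$

Each $\gamma_s$ is $t^{-1}X$ times a fixed nonzero polynomial in $W$, and

$$\gamma_1\perp\gamma_2,\qquad\gamma_1+\gamma_2=\gamma,\qquad m_1\gamma_1+m_2\gamma_2=-X'. \tag{3.10}$$

Finally, $\rho(t)^{p-2}$ is a multiple of $t^{\sigma-1}$. Hence there is $\Lambda>0$ with

$$\gamma(t)=\Lambda p\,\rho(t)^{p-2}\,wX(t). \tag{3.11}$$

**Step 2. The walls of the valley.**

Let $T(t)$ be the operator on $\mathcal L$ that equals $\tau_2I$ on $\mathbb R\gamma_2(t)$ and $\tau_1I$ on its orthogonal complement. Then $T\gamma_s=\tau_s\gamma_s$. The form of $\gamma_2$ shows that $T$ is smooth, with $\|T^{(j)}(t)\|\le Mt^{-j}$ for $j=1,2$.

Let $\mathcal X=G\otimes\mathcal L$, viewed as a space of $G$-valued functions of $w$. The operators $B_i$ and $P$ act on the first factor, and $T$ acts on the second. Write each $\xi\in\mathcal X$ as $\xi=u\otimes y+o$ with $o=P\xi$. Let $t(\rho)$ be the inverse of the power function $\rho(t)$, and define

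$$F(\rho,o)=\Lambda\rho^p+\tfrac12\langle T(t(\rho))o,o\rangle\quad(\rho>0),\qquad F(0,0)=0.$$

The second derivative of $F$ in a direction $(\dot\rho,\dot o)$ is at least

$$\Lambda p(p-1)\rho^{p-2}\dot\rho^2+\tau_1\|\dot o\|^2-M\|o\|\,\|\dot o\|\frac{|\dot\rho|}\rho-M\|o\|^2\frac{\dot\rho^2}{\rho^2}.$$

For small $\varepsilon>0$, this is at least $\delta(\rho^{p-2}\dot\rho^2+\|\dot o\|^2)$ on the set $\Omega=\{\rho>0,\ \|o\|\le\varepsilon\rho^{p/2}\}$. This set is convex because $p<2$. Let $(\rho,o)\in\Omega$, $(\rho',o')\in\Omega\cup\{(0,0)\}$ and $D=|\rho'/\rho-1|$. Integrating along the segment between the two points gives

$$F(\rho',o')\ge F(\rho,o)+F_\rho(\rho,o)(\rho'-\rho)+\langle F_o(\rho,o),o'-o\rangle+\delta\rho^p\min\{D,D^2\}+\delta\|o'-o\|^2. \tag{3.12}$$

**Step 3. An orbit in $\mathcal X$.**

Write $\mathcal O(k^{-j})$ for a function of $w$ that is bounded pointwise by $Mk^{-j}(1+k^\sigma w)^MX(k)$. Such a function has norm $O(k^{b-j})$ and $|\cdot|_w$-norm $O(k^{-j}\rho(k))$. For large integers $k$ and $0\le i\le N$, put

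$$\hat\xi_{k,i}=u\otimes X(k)+\sum_{s=1}^2z_i^s\otimes\gamma_s(k)=u\otimes\hat y_{k,i}+\hat o_{k,i},\qquad\hat\rho_{k,i}=|\hat y_{k,i}|_w.$$

From (3.1), (3.10) and Taylor's formula on $[k,k+1]$ we get

$$B_i(\hat\xi_{k,i-1}-\hat\xi_{k,i})=u\otimes\gamma(k)+T(k)\hat o_{k,i},\qquad\hat\xi_{k,N}-\hat\xi_{k+1,0}=\mathcal O(k^{-2}). \tag{3.13}$$

Also $\hat y_{k,i}=X(k)+\mathcal O(k^{-1})$, $\hat\rho_{k,i}=\rho(k)(1+O(1/k))$ and $\|\hat o_{k,i}\|^2=O(\rho(k)^p/k)$. Together with (3.11), these relations give

$$\hat F_{k,i}:=F_\rho(\hat\rho_{k,i},\hat o_{k,i})=\Lambda p\,\rho(k)^{p-1}(1+O(1/k)),\qquad h_{k,i}:=\hat F_{k,i}\frac{w\hat y_{k,i}}{\hat\rho_{k,i}}=\gamma(k)+\mathcal O(k^{-2}).$$

We now correct the points so that consecutive sweeps join and $\gamma(k)$ in (3.13) is replaced by $h_{k,i}$. The linear map

$$G^N\to\mathbb R^N\times G,\qquad(e_i)\mapsto\Big((\langle B_ie_i,u\rangle)_i,\ \sum e_i\Big)$$

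is onto. Otherwise there would be a nonzero pair $((\lambda_i),z)$ with $\lambda_iB_iu=z$ for all $i$. Then $0\ne z=\sum B_i^{-1}z=(\sum\lambda_i)u$, and $u$ would be a common eigenvector.

Applying a linear right inverse pointwise in $w$, we find $e_{k,i}=\mathcal O(k^{-2})$ with

$$\langle B_ie_{k,i},u\rangle_G=h_{k,i}-\gamma(k),\qquad\sum_ie_{k,i}=\hat\xi_{k,N}-\hat\xi_{k+1,0}.$$

Define

$$\xi_{k,i}=\hat\xi_{k,i}-\sum_{l=1}^ie_{k,l}=u\otimes y_{k,i}+o_{k,i},\qquad\rho_{k,i}=|y_{k,i}|_w.$$

Then $\xi_{k,N}=\xi_{k+1,0}$, and $(\rho_{k,i},o_{k,i})\in\Omega$ for large $k$. Since $t(\rho_{k,i})=k+O(1)$, (3.13) becomes

$$B_i(\xi_{k,i-1}-\xi_{k,i})=u\otimes h_{k,i}+F_o(\rho_{k,i},o_{k,i})+\zeta_{k,i},\qquad\zeta_{k,i}=P\zeta_{k,i},\quad\|\zeta_{k,i}\|\le Mk^{b-2}. \tag{3.14}$$

Between $(\hat\rho_{k,i},\hat o_{k,i})$ and $(\rho_{k,i},o_{k,i})$ we have $|F_{\rho\rho}|\le M\rho(k)^{p-2}$ and $\|F_{\rho o}\|\le Mk^{b-1}/\rho(k)$. Therefore

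$$|\hat F_{k,i}-F_\rho(\rho_{k,i},o_{k,i})|\le Mk^{-2}\rho(k)^{p-1}. \tag{3.15}$$

Finally, $y_{k,i-1}-y_{k,i}=\sum_s\ell_i^s\gamma_s(k)+\mathcal O(k^{-2})$. Use (3.9) with $\hat y=X(k)$, and then (3.10) and (3.11). For large $k$ this gives

$$\rho_{k,i-1}-\rho_{k,i}=\frac{\sum_s\ell_i^s\|\gamma_s(k)\|^2}{\Lambda p\,\rho(k)^{p-1}}+O(k^{-2}\rho(k))\ge\delta\,\frac{\rho(k)}k. \tag{3.16}$$

**Step 4. Transfer to $H$.**

Choose an orthonormal basis $\{f_j\}$ of $\mathcal L$ whose members have compact support in $(0,\infty)$. On each such support $X(k)$ decays faster than any power of $k$. So the $G$-valued coefficient of $\xi_{k,i}$ along $f_j$ has norm at most $M_jk^{-4}$, for some $M_j$ independent of $k$ and $i$.

Put $\varepsilon_j=\max_i\|J_j^*Q_iJ_j-B_i\|$. After passing to a subsequence of $\{J_j\}$, we have $\varepsilon_j\le\frac12$ and $4\sum\varepsilon_jM_j^2\le1$. Since $B_i\ge I$, (2.5) shows that $J(z\otimes f_j)=J_jz$ defines a linear map $J:\mathcal X\to H$ that is bounded and bounded below. For $1\le i\le N$, put

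$$g_{k,i}=Q_iJ(\xi_{k,i-1}-\xi_{k,i}).$$

These vectors are bounded. If $\xi'$ is any of the constructed points or $0$, then (2.5) gives

$$\big|\langle g_{k,i},J\xi'-J\xi_{k,i}\rangle-\langle B_i(\xi_{k,i-1}-\xi_{k,i}),\xi'-\xi_{k,i}\rangle\big|\le k^{-4}. \tag{3.17}$$

**Step 5. The convex function.**

Consider the points $\xi_{k,i}$ with $k\ge k_0$ and $1\le i\le N$. Fix one of them, $\xi=\xi_{k,i}$, and drop its indices. Let $\xi'=u\otimes y'+o'$ be another of them or $0$, and let $\rho'=|y'|_w$. By (3.16), $D=|\rho'/\rho-1|\ge\delta/k$.

Apply the left inequality of (3.9) to $y'$ and the right one to $y$, both with $\hat y=\hat y_{k,i}$. Using (3.15), we obtain

$$\langle h,y'-y\rangle\le\hat F\,(\rho'-\rho+Mk^{-4}\rho)\le F_\rho(\rho,o)(\rho'-\rho)+M\rho^p(k^{-2}D+k^{-4}).$$

By Young's inequality, $\langle\zeta,o'-o\rangle$ is at most the last term of (3.12) plus $Mk^{2b-4}$. Also $k^{-4}\le k^{2b-4}\asymp\rho^pk^{-3}$. Combining (3.12), (3.14) and (3.17), we therefore get

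$$F(\rho',o')-F(\rho,o)-\langle g,J\xi'-J\xi\rangle\ge\rho^p\big(\delta\min\{D,D^2\}-Mk^{-2}D-Mk^{-3}\big). \tag{3.18}$$

We have $\min\{D,D^2\}\ge\delta D/k$ and $D/k\ge\delta/k^2$. So, for $k_0$ large enough, the right-hand side of (3.18) is nonnegative for all pairs $\xi,\xi'$.

Define

$$\varphi(x)=\max\Big\{0,\ \sup_{k\ge k_0,\ 1\le i\le N}\big[F(\rho_{k,i},o_{k,i})+\langle g_{k,i},x-J\xi_{k,i}\rangle\big]\Big\}.$$

The affine functions have bounded slopes, and by (3.18) they are nonpositive at $0$. Hence $\varphi$ is Lipschitz and convex, with $\varphi(0)=0=\min\varphi$. Again by (3.18),

$$\varphi(J\xi_{k,i})=F(\rho_{k,i},o_{k,i}),\qquad g_{k,i}\in\partial\varphi(J\xi_{k,i}).$$

The second relation means that $V_iJ\xi_{k,i-1}=J\xi_{k,i}$. The orbit of $x_0=J\xi_{k_0,0}$ is therefore $x_n=J\xi_{k_0+n,0}$. It satisfies $\varphi(x_n)\asymp\rho(k_0+n)^p\asymp n^{-a}$ and $\|x_n\|\asymp n^b$. □

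**Corollary 3.4.** *Let $\dim H=\infty$ and $\kappa_e=\kappa$. Let $\varphi$ range over the proper lower semicontinuous convex functions that have a minimizer. The following statements are equivalent:*

(i) *the kernels $K_1,\dots,K_N$ are proportional;*

(ii) *every orbit of* (1.3) *converges weakly;*

(iii) *every orbit of* (1.3) *is bounded;*

(iv) *every orbit of* (1.3) *has objective error $O(1/n)$.*

*If they fail, then $q(\kappa)$ is the largest $a$ for which every orbit has objective error $O(n^{-a})$.*

*Proof.* Under (i), Lemma 2.2 applies in the inner product (2.1) and gives (ii)–(iv). Otherwise $\kappa>1$ by Lemma 2.4(b), and Theorem 3.3 contradicts each of (ii)–(iv). The last assertion combines Theorems 3.2 and 3.3. □

**Corollary 3.5.** *Let $N=2$, let $\lambda_-$ and $\lambda_+$ be the smallest and largest points of the spectrum of $Q_1^{-1}Q_2$, and put $\theta=\arctan\sqrt{\lambda_+}-\arctan\sqrt{\lambda_-}$. Then*

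$$\kappa=\frac1{\cos^2\theta},\qquad q(\kappa)=\frac{2\cos\theta}{1+\cos^2\theta}=1-\frac{\theta^4}8+O(\theta^6).$$

*Proof.* The normalization (2.1) does not change $Q_1^{-1}Q_2$, and it makes $A_1$ and $A_2$ commute. A spectral value $\tan^2t$ of $Q_1^{-1}Q_2$ corresponds to the values $\sin^2t$ of $A_1$ and $\cos^2t$ of $A_2$. We have

$$\frac{\pi_1^2}{\sin^2t}+\frac{\pi_2^2}{\cos^2t}=1+\psi(t)^2,\qquad\psi(t)=\frac{\sin^2t-\pi_1}{\sin t\cos t}=\pi_2\tan t-\pi_1\cot t.$$

The function $\psi$ increases in $t$ and decreases in $\pi_1$. Put $t_\pm=\arctan\sqrt{\lambda_\pm}$. The optimal $\pi$ therefore satisfies

$$\psi(t_+)=-\psi(t_-)=\frac{\sin^2t_+-\sin^2t_-}{\sin t_+\cos t_++\sin t_-\cos t_-}=\tan\theta,$$

and so $\kappa=1+\tan^2\theta$. □

For the two diagonal operators in the Introduction, $\lambda_\pm=9^{\pm1}$ and $\cos\theta=3/5$. Lemma 2.5 and Corollary 3.4 then give the exact exponent $15/17$.

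**Remark 3.6.** (a) The proof of Theorem 3.2 does not use the order of the factors. The bound therefore remains valid if the order is changed arbitrarily from one sweep to the next.

(b) The first $n$ sweeps in Theorem 3.3 lie in a finite-dimensional subspace, and restricting $\varphi$ and the $K_i$ to it does not change them. So for $\kappa>1$ the exponent in Theorem 3.2 cannot be raised in Euclidean spaces either, if the constant is to be independent of the dimension.

(c) We do not determine the best exponent for an individual family with $\kappa_e<\kappa$, or in a fixed finite dimension. Nor do we decide whether the endpoint $a=q(\kappa_e)$ can be reached in Theorem 3.3.
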